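# The Price of Intra-Sharing in Q-Networks for Combinatorial Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. [2019] tie the weights of a Q-network across $N$ items (I-sharing) and argue that it stays about as expressive as the unshared network of the same architecture. We ask how much wider the shared network must be in the case that looks most favorable to it, where each Q-value is an arbitrary function of its own item alone. For ReLU networks, the answer depends sharply on depth. With at most two hidden layers, sharing costs only a constant factor, for every $N$. With three, it can cost a power of $N$. With four or more, it costs $\sqrt N$ up to constant factors, once the item space is large. The lower bounds hold for arbitrary real weights and go beyond parameter counting. The three-layer construction uses coded caching.

## 1 Introduction

Suppose that you run a shop and may stock one of $N$ products (*items*) offered each morning. You read their descriptions (*state*), pick one (*action*), and earn a profit that depends only on its description (*reward*). Tomorrow's offers are fresh. The optimal Q-function then looks up each of the $N$ descriptions in one table, which has a value for each of the $M$ possible descriptions.

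This is the simplest Select-MDP in the sense of Song et al. [2019]. Their I-shared Q-network runs the same computation on every item, which seems to be exactly what the task calls for. From their relative local optimality theorem, they infer that shared and unshared networks of the same architecture have similar expressive power. We test this inference with the following question.

> *Can a network save neurons by mixing items that have nothing to do with each other? If so, how many, and from which depth on?*

We call the ratio of the necessary widths, shared over unshared, the *price* of I-sharing. With two or more hidden layers, parameter counting only places it between $1$ and about $N$. We locate it by two ideas.

**D1.** An unshared network can spread one copy of the table over the neurons of many items. With four hidden layers, it can send each item to its part of the table and bring the value back. With three, it can add up the answers for several items and cancel the unwanted terms.

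**D2.** All $N$ answers must come out of one forward pass. We differentiate them with respect to the table and multiply the derivatives across items. The products span a large space, but they have low degree in few variables. This limits what any unshared network can save.

For a generic table with $M$ large relative to $N$, we obtain the following prices. Section 4 gives the precise statements.

| Hidden layers | Price of I-sharing, up to constants |
|---|---|
| 1 or 2 | $1$ |
| 3 (grids of dimension at least 2) | between $N^{1/70}$ and $\sqrt N$ |
| 4 or more | $\sqrt N$ |

The gap also appears in the squared loss. At a suitable common width, the unshared network is almost perfect on most $\pm1$ tables, while the shared network hardly beats the zero function.

### 1.1 Related Work

**Cost of Parameter Sharing.** Shared set networks are universal [Zaheer et al., 2017; Song et al., 2019; Segol and Lipman, 2020]. Known separations between set architectures use interactions among the items [Zweig and Bruna, 2022]. Two recent works compare shared and unshared networks directly. Chen et al. [2026] focus on one hidden layer, where they exhibit a factor-two gap and show that a factor equal to the group order suffices. Bhattacharyya [2026] compiles networks for symmetric Boolean targets into symmetric circuits with a nearly linear additive overhead. That result counts orbits of gates and does not preserve depth. We fix the depth and count all neurons.

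**Evaluating Many Copies of a Function.** Boolean circuits of unrestricted depth can evaluate many copies of a hard function for little more than the cost of one [Uhlig, 1974; Paul, 1976]. Our constructions follow this mass-production idea, and the splitting of a table among servers as in batch codes [Ishai et al., 2004]. Neural computation in superposition is related [Menet et al., 2023; Adler and Shavit, 2024]. For one copy, two hidden layers of width about $\sqrt M$ suffice [Nechiporuk, 1964; Yun et al., 2019], and parameter counting shows that this is optimal [cf. Sontag, 1997]. To our knowledge, the matching bounds for $N$ copies and the threshold between two and three hidden layers are new.

**Tools.** Measuring complexity by the span of many-fold products is due to Shoup and Smolensky [1997]. Our cancellation step is the decoding step of coded caching [Maddah-Ali and Niesen, 2014]. It uses the coordinate-swapping construction of Alon, Moitra and Sudakov [2012, Sec. 2.2]. Shanmugam et al. [2017] connected graphs of that kind to caching.

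## 2 Preliminary

### 2.1 Select-MDP with Independent Items

Write $[n]=\{0,\dots,n-1\}$. The information space is a set $\mathcal I\subset\mathbb R^d$ of $M\ge2$ points. We call it a *grid* if $\mathcal I=[m]^d$. A state is $s=(i_n)_{n\in[N]}\in\mathcal I^N$. The agent selects one item $n$ and receives $r(i_n)$, and the next state $s'$ is uniform on $\mathcal I^N$.

Given any *table* $q:\mathcal I\to\mathbb R$ and a discount $\gamma<1$, put $r=q-\gamma\,\mathbb E\max_n q(i'_n)$. The Bellman equation then gives
$$Q^\star(s)_n=q(i_n).$$

### 2.2 Shared and Unshared Q-Networks

A network of *depth* $D$ and *width* $w$ has $D$ hidden ReLU layers of $Nw$ neurons each, followed by an affine layer with $N$ outputs. In the unshared network $Q_\omega$, $\omega\in\Omega$, all affine maps are arbitrary. In the I-shared network $Q_\theta$, $\theta\in\Theta$, they have the form
$$(h_n)_n\mapsto\Big(Wh_n+W'\tfrac1N\textstyle\sum_{n'}h_{n'}+b\Big)_n .$$

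A network $Q$ *fits $q$ with accuracy* $\alpha\in(0,1]$ if $Q(s)_n=q(i_n)$ for at least an $\alpha$ fraction of the pairs $(s,n)$. Let $w_\Omega$ and $w_\Theta$ be the least widths at which the two kinds of networks can do so. The price is $w_\Theta/w_\Omega$.

*Generic* means outside a Lebesgue-null set of tables that depends only on $\mathcal I$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$, $D$ and $\alpha$.

## 3 Methods

### 3.1 Baseline: One Table per Item

A shared network can do essentially no better than to store the whole table at every item.

**Proposition 1 (Shared Width).** *For generic $q$ and all $N$, we have $w_\Theta\asymp M$ if $D=1$ and $w_\Theta\asymp\sqrt M$ if $D\ge2$. The upper bounds hold for every $q$ with accuracy $1$.*

### 3.2 Sharing Neurons among Items

We outline three unshared networks here and construct them in Appendix B.

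**Routing.** Split the table among about $N$ servers. One layer sends each item to its server, two layers look it up, and one layer returns the value. Each server needs about $\sqrt{M/N}$ neurons. With more layers, butterfly routing [Leighton, 1992] allows larger $N$.

**Coded Cancellation.** With three layers, the lookup has to start before the routing is finished. Each server therefore returns a sum of table entries, one for every item that might have called it. We arrange that all unwanted entries seen by an item lie in a small fixed part of the table. The item looks these up itself and subtracts them.

**Interpolation.** The first two networks err when requests collide. To be correct on every state, write the table as a matrix and mask the rows and columns that nobody requests. The requested entries can then be recovered from $N^2$ moments of the masked matrix.

## 4 Intra-Sharing: Depth Threshold and Square-Root Law

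We now state the results. All proofs are in the appendix.

**Limits of Unshared Networks.** Parameter counting gives $w_\Omega\gtrsim\sqrt M/N$. The first bound below is stronger by a factor $\sqrt N$, and the second does not decay with $N$ at all.

**Theorem 1 (Lower Bounds).** *For every $\mathcal I$, generic $q$, $\alpha\in(0,1]$ and all $N$,*
$$w_\Omega\gtrsim\sqrt{M/N}\qquad\text{and}\qquad w_\Omega\gtrsim M^{1/D}.$$

**Power of Unshared Networks.** The three networks of Section 3.2 give the three parts of the next theorem.

**Theorem 2 (Upper Bounds).** *Let $q$ be any table.*

*(a) If $\alpha<1$, then $w_\Omega\lesssim\sqrt{M/N}+M^{1/(\lfloor D/2\rfloor+1)}$.*

*(b) If $\alpha<1$, $D=3$ and $\mathcal I$ is a grid with $d\ge2$, then $w_\Omega\lesssim\sqrt M\,/\min(N,M^{1/4})^{1/70}$.*

*(c) There are absolute constants $D_0$ and $c_0>0$ such that, if $\mathcal I$ is a grid, $D\ge D_0$ and $N\le M^{c_0}$, then $w_\Omega\lesssim\sqrt{M/N}$ even for $\alpha=1$.*

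Proposition 1 and the two theorems answer our question.

**Corollary (Price of I-Sharing).** *Let $q$ be generic and $\alpha<1$.*

1. *For $D\le2$ and every $N$, the price is $\asymp1$.*
2. *For $D=3$, on a grid with $d\ge2$ and $N\le M^{1/4}$, the price is $\gtrsim N^{1/70}$.*
3. *For $D\ge4$ and $N\le M^{1-2/(\lfloor D/2\rfloor+1)}$, the price is $\asymp\sqrt N$.*
4. *For $D\ge2$ and every $N$, the price is $\lesssim\min(\sqrt N,\,M^{1/2-1/D})$.*

*Parts 1 and 4 also hold for $\alpha=1$. Under the hypotheses of Theorem 2(c), the price for $\alpha=1$ is $\asymp\sqrt N$.*

In the range of part 3, therefore, $N$ lookups in a table of size $M$ take $\asymp\sqrt{NM}$ neurons in total, with no logarithmic factors.

**Squared Loss.** The weakness of sharing does not depend on asking for exact real values. Let
$$L(Q)=\mathbb E_{s,n}\big(Q(s)_n-q(i_n)\big)^2 .$$
Up to normalization, this is the loss surface of Song et al. with all states in the batch. For a $\pm1$ table, the zero function has loss $1$.

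**Theorem 3 (Loss Gap).** *Fix $d$, $D\ge4$ and $\delta\in(0,1)$. There is a constant $C$ such that, whenever $M\ge C$ and $C\log M\le N\le M$, some common width satisfies*
$$\inf_\omega L(Q_\omega)\le\delta\qquad\text{and}\qquad\inf_\theta L(Q_\theta)\ge1-\delta$$
*for all but an $e^{-M/C}$ fraction of the tables $q:\mathcal I\to\{\pm1\}$.*

## 5 Conclusion

For independent items, I-sharing is free up to a constant with two hidden layers, can be polynomially costly with three, and costs $\sqrt N$ from four on. These results concern neurons and expressive power. The unshared constructions use large weights and do not save parameters, and we make no claim about training them.

Three questions remain open:

- What is the exact exponent for $D=3$, and is there any gap there when $d=1$?
- For unbounded $N$, where between $1/D$ and $1/(\lfloor D/2\rfloor+1)$ does the exponent of $M$ in $w_\Omega$ lie?
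- Does Theorem 1, which concerns exact values, have an analogue for approximate ones?

## Appendix A: Gates and Lookups

A function of the state is *available* at a layer if it is an affine function of that layer's neurons. The input is layer $0$. Every such function takes finitely many values on $\mathcal I^N$.

**Gates.** Let $u$ and $y$ be available, and let $\tau$ not be a value of $u$. For large $\lambda$, on every state,
$$\mathrm{ReLU}\big(y+\lambda(u-\tau)\big)-\mathrm{ReLU}\big(\lambda(u-\tau)\big)=y\,\mathbf 1[u>\tau].$$
So for any interval $\Delta$, possibly a single point, four neurons make $y\,\mathbf 1[u\in\Delta]$ available at the next layer. We call this a *gate*. Indicators and copies are special cases, and copies let us pad a network to a larger depth.

**Lemma 1 (Lookup).** *Let $u,y$ be available, and let $f:\mathbb R\to\mathbb R$ be a step function with at most $r^2$ pieces. Two further layers of $O(r)$ gates make $y f(u)$ available.*

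*Proof.* Discard the pieces that contain no value of $u$. Group the rest into at most $r$ blocks of $r$ consecutive pieces, repeating the last piece if needed. On piece $b\in\{1,\dots,r\}$ of block $a$, let $f_{ab}$ be the value of $f$ and $\tau_{ab}$ the least value of $u$. Put $f_{a0}=0$.

The first layer computes $\chi_a=\mathbf 1[u\in\text{block }a]$, the products $y\chi_a$, and a copy of $u$. The second has, for each $b$, the gate
$$\Big(\sum_a y\chi_a\,(f_{ab}-f_{a,b-1})\Big)\,\mathbf 1\Big[u-\sum_a\chi_a\tau_{ab}\ge0\Big].$$
The sum of these gates telescopes to $yf(u)$. ∎

## Appendix B: Proofs of the Theorems

### B.1 Linearization and Proposition 1

**Sketch of Proof.** A network that fits a generic table can follow small changes of that table with its activation pattern frozen. Differentiating turns the outputs into indicator functions.

A *pattern* $\sigma$ assigns a bit to each hidden neuron in each state. Let $Q^\sigma_\omega$ be the network in which each ReLU is replaced by multiplication by its bit. It is polynomial in $\omega$, and it equals $Q_\omega$ when $\sigma$ is the true activation pattern.

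**Lemma 2 (Linearization).** *Let $q$ be generic, and let a shared or unshared network be correct on a set $\mathcal G$ of pairs $(s,n)$. Then there are a pattern $\sigma$, a point $\omega$ and directions $\dot\omega^z$ $(z\in\mathcal I)$ in the same parameter space such that*
$$\partial_{\dot\omega^z}Q^\sigma_\omega(s)_n=\mathbf 1[i_n=z]\qquad\text{for all }(s,n)\in\mathcal G,\ z\in\mathcal I.\tag{1}$$

*Proof.* For each architecture, shared or unshared, and each $\sigma$ and $\mathcal G$, the set
$$\mathcal T=\{q:\ \exists\,\omega\ \ \forall(s,n)\in\mathcal G,\ \ Q^\sigma_\omega(s)_n=q(i_n)\}$$
is semialgebraic. There are countably many such sets. We define $q$ to be generic if it lies in none of the null ones.

The given network puts $q$ in some $\mathcal T$. This set is not null, so it has an interior point. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is $C^1$ on a dense open subset [van den Dries, 1998, Ch. 6–7]. Hence, on some open subset of $\mathcal T$, there is a $C^1$ map $q'\mapsto\omega(q')$ with $Q^\sigma_{\omega(q')}(s)_n=q'(i_n)$ on $\mathcal G$. Differentiate with respect to $q'(z)$. ∎

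*Proof of Proposition 1.* Take a linear functional that is injective on $\mathcal I$. On each item separately, use $M$ gates if $D=1$ and Lemma 1 if $D\ge2$. This network is I-shared with $W'=0$.

Conversely, accuracy $\alpha$ forces at least $\alpha M$ points $z$ to occur as $i_n$ in correct pairs. By (1), their directions $\dot\omega^z$ are linearly independent. So $\alpha M\le\dim\Theta$, which is $O(w)$ for $D=1$ and $O(w^2)$ for $D\ge2$. ∎

### B.2 Lower Bounds: Theorem 1

**Sketch of Proof.** We multiply (1) over a constant fraction of the items in two ways. Viewed as functions of the state, the products have low degree in the activation bits. Viewed as polynomials in variables indexed by $\mathcal I$, they come from one bilinear pairing of the forward and backward passes.

*Proof.* Apply Lemma 2 to the correct pairs of an unshared network of width $w$ and accuracy $\alpha$. Put $t=\lceil\alpha N/2\rceil$.

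At least an $\alpha/2$ fraction of the states have $t$ or more correct outputs. So some $t$-set $J\subset[N]$ is entirely correct on at least $(\alpha/2)2^{-N}M^N$ states. Among these, keep one state for each value of $(i_n)_{n\in J}$ that occurs. The resulting set $X$ satisfies
$$|X|\ge(\alpha/2)2^{-N}M^t\ge(cM)^t,\qquad c=(\alpha/2)2^{-2/\alpha}.\tag{2}$$
Below we use $\binom{a+t}{t}\le(e(1+a/t))^t$ and $N/t\le2/\alpha$.

*The bound $M^{1/D}$.* Let $V$ be the space of functions on $X$ spanned by the products $x\beta_1\cdots\beta_D$. Here $x$ is $1$ or one of the $Nd$ inputs, and $\beta_k$ is $1$ or one of the $Nw$ bits of $\sigma$ in layer $k$.

Expanding along paths shows that $Q^\sigma_\omega(\cdot)_n\in V$ for every $\omega$. Its derivatives in $\omega$ therefore lie in $V$ as well. By (1), $\mathbf 1[i_n=z]\in V$ for all $n\in J$ and $z\in\mathcal I$.

For $s'\in X$, the product $\prod_{n\in J}\mathbf 1[i_n=i'_n]$ is the indicator of $s'$ on $X$. So the $t$-fold products of elements of $V$ span $\mathbb R^X$. Each such product has degree at most $t$ in the inputs and at most $t$ in the bits of each layer. Counting monomials gives
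$$(cM)^t\le\binom{Nd+t}{t}\binom{Nw+t}{t}^{D}.$$
Taking $t$-th roots, $M\lesssim w^D$.

*The bound $\sqrt{M/N}$.* Work in the network $Q^\sigma_\omega$. Let $h(s)$ list the constant $1$, the input $h_0(s)$ and all hidden activations $h_k(s)$. Let $p_n(s)$ list the gradients $p_{n,k}(s)$ of output $n$ with respect to the pre-activations of layers $k=1,\dots,D+1$. Both vectors have length at most $\ell=N(Dw+d)+1$.

By the chain rule, the left side of (1) equals
$$\sum_{k=1}^{D+1}p_{n,k}(s)^{\top}\big(\dot W^z_k\,h_{k-1}(s)+\dot b^z_k\big)=B_z\big(p_n(s),h(s)\big),$$
where the bilinear form $B_z$ depends on neither $s$ nor $n$. Take indeterminates $\xi_z$ and put $B=\sum_zB_z\,\xi_z$. For $s\in X$, equation (1) gives
$$\prod_{n\in J}\xi_{i_n}=\prod_{n\in J}B\big(p_n(s),h(s)\big).\tag{3}$$

Expand each $p_n(s)$ in the standard basis $(\mathbf e_a)$. The right side becomes a linear combination of the products $\prod_{j=1}^tB(\mathbf e_{a_j},h)$, evaluated at $h=h(s)$. All factors contain the same $h$, so such a product depends only on the multiset $\{a_j\}$. There are at most $\binom{\ell+t}{t}$ multisets. Each product is a polynomial of degree $t$ in $h$, with at most $\binom{\ell+t}{t}$ coefficients in $\mathbb R[\xi]$, and these coefficients do not depend on $s$.

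Thus all the monomials in (3) lie in one space of dimension at most $\binom{\ell+t}{t}^2$. At least $|X|/t!$ of them are distinct. By (2),
$$(cM/t)^t\le\binom{\ell+t}{t}^2 .$$
Taking $t$-th roots, $M\lesssim tw^2\le Nw^2$. ∎

### B.3 Routing: Theorem 2(a)

*Proof.* For $D\le3$, use Proposition 1. Otherwise put
$$t=\lfloor D/2\rfloor-1,\qquad g=\big\lfloor\min(N^{1/t},M^{1/(t+2)})\big\rfloor,\qquad \kappa=\Big\lceil\frac2{1-\alpha}\Big\rceil+1,\qquad G=\kappa g .$$
We may assume $G^t\le M$, since otherwise $M$ is bounded by a constant. Cover the items by at most $2N/g^t$ groups of exactly $g^t$ items, allowing overlaps. Each output is read from one group. We describe one group, whose items are labelled by words in $[g]^t$.

Let $u:\mathcal I\to[1,2)$ be affine and injective. Cut $[1,2)$ into $G^t$ consecutive intervals, labelled lexicographically by $[G]^t$, each containing at most $\lceil M/G^t\rceil$ points of $u(\mathcal I)$. For a prefix $c\in[G]^k$, let $\Delta_c$ be the union of the intervals whose labels extend $c$. It is an interval containing at most $2M/G^k$ points.

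A *slot* of level $k$ is a pair $(c;\nu)\in[G]^k\times[g]^{t-k}$. The *path* of item $n$ visits the level-$k$ slot for which $u(i_n)\in\Delta_c$ and $\nu$ consists of the last $t-k$ letters of $n$.

*Forward.* Start from $u_0(\emptyset;n)=u(i_n)$. Layers $k=1,\dots,t$ compute
$$u_k(ca;\nu)=\sum_{b\in[g]}u_{k-1}(c;b\nu)\,\mathbf 1\big[u_{k-1}(c;b\nu)\in\Delta_{ca}\big],\qquad a\in[G].$$
A sum of two or more values from $[1,2)$ is at least $2$, so it is not forwarded. By induction, each slot holds the sum of $u(i_n)$ over a subset of the items whose paths visit it.

*Lookup.* By Lemma 1, the next two layers compute $y_t(c;\emptyset)$ for each $c\in[G]^t$. This is defined as $q(z)$ if $u_t(c;\emptyset)=u(z)\in\Delta_c$, and as $0$ if $u_t(c;\emptyset)\notin[1,2)$.

*Return.* We carry copies of all the $u_k$ along. For $k=t,\dots,1$, one layer computes
$$y_{k-1}(c;b\nu)=\sum_{a\in[G]}y_k(ca;\nu)\,\mathbf 1\big[u_{k-1}(c;b\nu)\in\Delta_{ca}\big].$$
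The output for item $n$ is $y_0(\emptyset;n)$. The depth is $2t+2\le D$.

*Accuracy.* If $u(i_n)$ is never added to another item's value, the output is $q(i_n)$. Otherwise it is $0$. Fewer than $g^k$ other items can visit the level-$k$ slot of item $n$, and each does so with probability at most $2/G^k$. The error probability is therefore at most $\sum_{k\ge1}2\kappa^{-k}\le1-\alpha$.

*Width.* The number of gates per item in each layer is
$$O\big(g+\sqrt{M/g^t}\big)=O\big(\sqrt{M/N}+M^{1/(t+2)}\big).\qquad∎$$

### B.4 Coded Cancellation: Theorem 2(b)

**Sketch of Proof.** Items and parts of the table are both labelled by words. The request "item $u$ needs part $v$" shares a server with the requests obtained by swapping letters between $u$ and $v$. Those requests concern only parts whose labels are close to $u$, and there are few such parts.

Let $k$ be the largest integer with $2^{35k}\le\min(N,M^{1/4})$. Put $g=2^k$ and $F=2^{35k}$. It suffices to achieve width $O(\sqrt{M/g})$. By Proposition 1, we may assume $4/g^3\le1-\alpha$.

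Identify $[F]$ with the words of length $5k$ over an alphabet of $2^7$ letters. Call two words *near* if they agree in at least $k$ positions, and *far* otherwise. The next lemma is a version of the construction of Alon, Moitra and Sudakov [2012].

**Lemma 3.** *Each word is near at most $F/g^3$ words. The ordered far pairs can be partitioned into classes of size $g$ with the following property: if $(u,v)\ne(u',v')$ are in one class, then $u'\ne u$ and $v'$ is near $u$.*

*Proof.* The entropy bound gives $\sum_{j\le k}\binom{5k}{j}\le2^{5kH(1/5)}\le2^{4k}$. So at most $2^{4k}(2^7)^{4k}=F/g^3$ words are near a given word.

The same bound lets us build, one basis vector at a time, a $k$-dimensional subspace of $\mathbb F_2^{5k}$ whose nonzero vectors have weight at least $k$. Let a vector $S$ of this subspace act on $(u,v)$ by swapping the letters of $u$ and $v$ on the support of $S$. This group action preserves the positions of agreement, so it acts on the far pairs.

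Suppose that $S\ne0$ sends a far pair $(u,v)$ to $(u',v')$. Then $v'$ agrees with $u$ on the support of $S$, so it is near $u$. Also $u'\ne u$, because $u$ and $v$ cannot agree on that whole support. The orbits therefore have size $g$, and they are the required classes. ∎

*Proof of Theorem 2(b).* Pack the first $\lceil d/2\rceil$ coordinates of an item linearly into an integer $x\in[m_1]$, and the others into $x'\in[m_2]$. Then $m_1m_2=M$ and $\sqrt M\le m_1\le M^{2/3}$, so $m_2\ge F$. Put
$$R=\big\lceil m_1\sqrt{g/M}\,\big\rceil,\qquad A=\lceil m_1/R\rceil,\qquad E=\lceil m_2/F\rceil .$$
Since $F\le M^{1/4}$ and $g\le M^{1/140}$, we have
$$A,\quad Fg,\quad FR,\quad FRE/g\ \lesssim\ \sqrt{M/g},\qquad\text{and}\qquad ARFE\le4M.\tag{4}$$

Write $x=aR+b$ and $x'=vE+e$ with $(a,b,v,e)\in[A]\times[R]\times[F]\times[E]$. Let $T(a,b,v,e)$ be the table in these coordinates, extended by zero.

Cover the items by at most $2N/F$ groups of $F$ items. In one group, label the items by words $u$, and give their coordinates the subscript $u$. For each class $\pi$, define the *packets*
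$$P_\pi(b,e)=\sum_{(u,v)\in\pi}T(a_u,b,v,e).$$
For each far pair $(u,v)$, fix an order of the other members of its class. When $(u,v_u)$ is far, denote these members by $(u^j,v^j)$ for $1\le j<g$. They depend only on $u$ and $v_u$.

*Layer 1.* For each item $u$, use the following gates:

- a copy of $x_u$, and $\mathbf 1[a_u=a]$ for each $a$;
- $\mathbf 1[v_u=v]$ and $(x'_u-vE)\,\mathbf 1[v_u=v]$ for each $v$;
- $x_{u'}\,\mathbf 1[v_u=v]$ for each $v$ far from $u$ and each other $(u',v')$ in the class of $(u,v)$.

Each condition says that $x_u$ or $x'_u$ lies in an interval. There are $O(A+Fg)$ gates per item. They make the following quantities available:

- all packets $P_\pi(b,e)$, and the integers $b_u$, $v_u$, $e_u$;
- the requests $\varepsilon_\pi=\sum_{(u,v)\in\pi}e_u\,\mathbf 1[v_u=v]$;
- the coordinate $X_{uj}=x_{u^j}$, and the index $\iota_{uj}\in[F/g^3]$ of $v^j$ among the words near $u$.

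The last two are $0$ if $v_u$ is near $u$.

*Packets, layers 2 and 3.* Layer 2 has the gates $P_\pi(b,e)\,\mathbf 1[\varepsilon_\pi=e]$ for all $\pi,b,e$. There are at most $F^2/g$ classes, so this is at most $FRE/g$ gates per item. Let $Y_\pi(b)$ be the sum of these gates over $e$.

For each far pair $(u,v)$, with class $\pi$, and each $b$, layer 3 has the gate
$$Y_\pi(b)\,\mathbf 1[v_uR+b_u=vR+b].$$
This is at most $FR$ gates per item. Let $Z_u$ be their sum over $v$ and $b$.

*Corrections, layers 2 and 3.* Fix $u$ and $j$. On the states where $v_u$ is far from $u$, the value $T(a_{u^j},b_u,v^j,e_u)$ is a step function of the available integer
$$\big((\iota_{uj}R+b_u)E+e_u\big)m_1+X_{uj}.$$
This step function has at most $(F/g^3)REA\le4M/g^3$ pieces. By Lemma 1, its value $C_{uj}$ is available at layer 3 with $O(\sqrt{M/g^3})$ gates. Summed over $j$, this is $O(\sqrt{M/g})$ gates per item.

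The output for item $u$ is $Z_u-\sum_jC_{uj}$. By (4), the width is $O(\sqrt{M/g})$.

*Accuracy.* Suppose that $(u,v_u)$ is far, with class $\pi$, and that $v_{u^j}\ne v^j$ for all $j$. Then $\varepsilon_\pi=e_u$, and the output is
$$P_\pi(b_u,e_u)-\sum_jT(a_{u^j},b_u,v^j,e_u)=T(a_u,b_u,v_u,e_u),$$
which is correct. Each value of the coordinate $v$ has probability at most $E/m_2\le2/F$. Distinct items are independent, and $u^j\ne u$. So the error probability is at most
$$\frac2F\Big(\frac F{g^3}+g\Big)\le\frac4{g^3}\le1-\alpha.\qquad∎$$

### B.5 Interpolation: Theorem 2(c)

**Sketch of Proof.** Two wide layers compute the moments of the requested submatrix. Lagrange interpolation then recovers its entries with far fewer gates. The one delicate step is to divide a real number exactly by an integer that depends on the state.

Assume $N\le M$ and put $\Lambda=2\sqrt{MN}$. Call a computation *cheap* if it uses an absolute constant number of layers and $\sqrt\Lambda\,(N\log\Lambda)^{O(1)}$ gates in total, with an absolute exponent. Polynomially many (in $N\log\Lambda$) cheap computations in parallel are cheap, and so are constantly many in sequence. We use three cheap operations.

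1. *Integer arithmetic.* Comparison, iterated addition, iterated multiplication and division with remainder of binary integers have polynomial-size, constant-depth threshold circuits [Hesse et al., 2002]. A threshold gate is a gate in our sense, so these are cheap on $(N\log\Lambda)^{O(1)}$ bits.
2. *Scaling.* Multiplying an available real number by such an integer takes $O(1)$ gates per bit.
3. *Small lookups.* By Lemma 1, $yf(j)$ is cheap for any table $f$ on $\Lambda(N\log\Lambda)^{O(1)}$ integers $j$.

**Lemma 4 (Exact Division).** *Let $y$ be available. Let $\Delta$ be a product of at most $2N$ nonzero integers of absolute value at most $\Lambda$, each given in binary. Then $y/\Delta$ is cheap.*

*Proof.* After moving the sign to $y$, assume $\Delta>0$. Small lookups give the prime factors of each factor. From these we obtain the distinct primes $p\mid\Delta$, their exponents $e_p\le2N\log_2\Lambda$, and the integers $\Delta_p=\Delta/p^{e_p}$.

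Next compute the inverse $r_p=\Delta_p^{\,p-2}\bmod p$. To do so, write $p-2$ in base $\beta=2^{\lceil\epsilon\log_2\Lambda\rceil}$ and apply Horner's rule to the exponent. There are $O(1/\epsilon)$ steps, and each multiplies at most $2\beta$ residues and reduces modulo $p$. A step has size $(\beta\log\Lambda)^{O(1)}$, so this is cheap for a small absolute $\epsilon$.

Put $c_p=r_p\sum_{j<e_p}(1-r_p\Delta_p)^j$. Then
$$c_p\Delta_p=1-(1-r_p\Delta_p)^{e_p}\equiv1\pmod{p^{e_p}} .$$
Hence $c=(1-\sum_pc_p\Delta_p)/\Delta$ is an integer, and
$$y/\Delta=cy+\sum_pc_p\,\big(y\,p^{-e_p}\big).$$
Each $y\,p^{-e_p}$ is a small lookup on the pair $(p,e_p)$. The rest is integer arithmetic and scaling. ∎

*Proof of Theorem 2(c).* Pack item $n$ linearly into $x_n\in[M]$. Since $M\le\Lambda^2$, its binary expansion is cheap: a layer of $O(\sqrt\Lambda)$ gates reads the leading $\lceil\frac12\log_2\Lambda\rceil$ bits and subtracts them.

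Let $B$ be the power of two in $[\sqrt{M/N},\,2\sqrt{M/N})$, and put $A=\lceil M/B\rceil$. Then $A\le\Lambda$ and $NB\le\Lambda$. Write $x_n=a_nB+b_n$, and view the table as a matrix $T(a,b)$ on $[A]\times[B]$, extended by zero.

Let $\mathcal A=\{a_n\}_n$ and $\mathcal B=\{b_n\}_n$, without repetitions. For a set $S$, let $f_S(\xi)=\prod_{a\in S}(\xi-a)$. The coefficients of $f_{\mathcal A}$, of $f_{\mathcal B}$, and of
$$f_{\mathcal A\setminus\{a_n\}}=\sum_{j<N}\lambda_{nj}\xi^j,\qquad f_{\mathcal B\setminus\{b_n\}}=\sum_{l<N}\mu_{nl}\xi^l$$
are cheap. Indeed, up to sign they are the base-$2^\ell$ digits of $\prod_{a\in S}(2^\ell+a)$, for a large enough $\ell=O(N\log\Lambda)$. For each fixed $a$ and $b$, the values $f_{\mathcal A}(a)$ and $f_{\mathcal B}(b)$ are then available.

One layer of $A$ gates computes $\chi_a=\mathbf 1[f_{\mathcal A}(a)=0]$. The next has the $NB$ gates
$$\Big(\sum_a a^j\,T(a,b)\,\chi_a\Big)\,\mathbf 1[f_{\mathcal B}(b)=0],\qquad j\in[N],\ b\in[B].$$
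These make the $N^2$ moments $S_{jl}=\sum_{a\in\mathcal A,\,b\in\mathcal B}a^jb^l\,T(a,b)$ available. They satisfy
$$\sum_{j,l<N}\lambda_{nj}\mu_{nl}S_{jl}=f_{\mathcal A\setminus\{a_n\}}(a_n)\,f_{\mathcal B\setminus\{b_n\}}(b_n)\,T(a_n,b_n).$$
Scaling and Lemma 4 now give $T(a_n,b_n)$ cheaply, on every state.

The total number of gates is at most $2\Lambda+\sqrt\Lambda\,(N\log\Lambda)^{O(1)}$. If $N\le M^{c_0}$ for a small absolute $c_0$, this is $O(\sqrt{MN})$, which gives width $O(\sqrt{M/N})$. ∎

### B.6 Loss Gap: Theorem 3

*Proof.* Use the network of Section B.3 with $\alpha=1-\delta$. Its width $w\lesssim\sqrt{M/N}+M^{1/3}$ does not depend on $q$. Its wrong outputs are $0$, so its loss is at most $\delta$ on every $\pm1$ table.

The shared network of this width has $p\lesssim M/N+M^{2/3}$ parameters. We bound the pseudo-dimension of the functions $(s,n)\mapsto Q_\theta(s)_n$ layer by layer, as in Bartlett et al. [2019]. By Warren's bound, $k\ge p$ polynomials of degree at most $D+1$ in $p$ variables have at most $(8e(D+1)k/p)^p$ sign vectors [Goldberg and Jerrum, 1995].

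Suppose that $m\ge p$ pairs $(s,n)$ are pseudo-shattered. Once the signs in the earlier layers are fixed, each layer contributes at most $mNw$ such polynomials. Hence
$$2^m\le\big(8e(D+1)mNw/p\big)^{(D+1)p}.$$
So the pseudo-dimension is at most some $V\lesssim p\log(2Nw)\lesssim M/C+M^{2/3}\log M$.

Clip the outputs to $[-1,1]$. This increases neither the loss nor the pseudo-dimension. A $[0,1]$-valued class of pseudo-dimension at most $V$ has an $L^1$ $\epsilon$-cover of size at most $e(V+1)(2e/\epsilon)^V$ [Haussler, 1995]. The clipped class therefore has a $\delta/4$-cover of size $e^{O(V)}$ by $[-1,1]$-valued functions.

Let $q$ be a uniformly random $\pm1$ table. For each $f$ in the cover,
$$\mathbb E_{s,n}\big[f(s,n)\,q(i_n)\big]=\frac1M\sum_{z\in\mathcal I}q(z)\,\mathbb E[f\mid i_n=z].$$
By Hoeffding's inequality, this exceeds $\delta/4$ with probability at most $e^{-\delta^2M/32}$. For large $C$, the union bound over the cover is at most $e^{-M/C}$. Outside this event, every clipped shared network has correlation at most $\delta/2$ with the target. Its loss is then at least $1-2(\delta/2)=1-\delta$. ∎
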